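\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\defi}{\stackrel{\text{\tiny def}}{=}}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf\em #1:}\ }{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}
\title{\LARGE A sharp accuracy threshold for the geometry of the generalized algebraic Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the Popov matrix is positive semidefinite, the feedback built from any symmetric solution of the constrained generalized continuous algebraic Riccati equation makes the unweighted inputs free of cost. We determine how far this property extends to approximate solutions on a fixed horizon $T$. Suppose that the data are normalized, that the closed loop grows at most at a fixed rate $\omega>0$, and that the approximate solution has at most $\kappa$ negative eigenvalues. As $\kappa\to\infty$, a residual $\exp(-\lambda\sqrt{2\kappa\omega T})$ forces the cost of these inputs to zero if $\lambda>\pi$, and does not if $\lambda<\pi$. For every $\lambda$ we find the exact exponent of the worst-case cost, together with explicit systems that attain it.
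\end{abstract}

\section{Introduction}
This paper is concerned with the accuracy to which the constrained generalized continuous algebraic Riccati equation (CGCARE) must be satisfied before its geometric consequences can be relied upon. The equation belongs to linear quadratic (LQ) control with a singular input weight $R$, where optimal controls may contain impulses \cite{HS,WKS}. It was introduced in \cite{IO}. Ferrante and Ntogramatzidis \cite{FN14,FN16} proved that, when the cost can be made finite, it has a symmetric solution exactly when every initial state admits an impulse-free optimal control.

Our starting point is the geometric theory of Ntogramatzidis and Ferrante \cite{NF}. Close the loop with the gain of a solution $X$, and consider the states that can then be reached with inputs in $\ker R$. They show that these states produce no cost and lie in $\ker X$ \cite[Lemma 2, Theorem 3]{NF}; see also the proof of \cite[Proposition 4]{FN16}. From this they deduce that this part of the dynamics is the same for all solutions, and that it can be stabilized free of charge. Remarkably, $X$ need not be semidefinite.

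There are two reasons to ask for a quantitative version of these facts. First, CGCARE is generically unsolvable for singular problems \cite{BQP}, so that with rounded data one can only expect a small residual. Second, \cite{NF} proposes its geometry as a basis for numerical order reduction, and for large models one needs to know how the errors depend on the order. The classical residual bounds for Riccati equations, such as \cite{Sun}, concern the stabilizing solution with $R>0$. We know of no earlier estimate, in either direction, for the question considered here.

We show that the answer is governed by the number $\kappa$ of negative eigenvalues of $X$. Throughout, the Popov matrix is positive semidefinite. In the first two results the data are normalized, and the horizon $T$ and a closed-loop growth bound $Me^{\omega t}$ are fixed.

First, we bound the cost of the supposedly free inputs in terms of the residual and of $\kappa$, independently of the order of the system and of the norm of its state matrix. Second, we construct single-input systems for which the exponent in this bound is attained. The two results identify $\exp(-\pi\sqrt{2\kappa\omega T})$ as the critical size of the residual. We then exhibit stable, fully actuated plants for which a symmetric matrix satisfies CGCARE with a root-exponentially small residual, while every positive semidefinite matrix fails by a fixed amount. Finally, we consider exact solutions in Hilbert space, with bounded input and output operators. There the inclusions of \cite{NF} survive when $\kappa$ is finite and can fail when it is infinite.

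Several of our tools are classical. Lemma \ref{lem:bl} rests on the inertia theorem \cite{OS} and is modelled on the Kre\u{\i}n--Langer factorization \cite{KL}. Balancing the spacing of poles against their range is the source of root-exponential rates in rational and sinc approximation \cite{Newman,Stenger}. The last step in the proof of Theorem \ref{th:ex} is the change of measure of the G\"artner--Ellis theorem \cite{DZ}. Inertia has recently been used in place of dimension in a different problem, that of Kreiss bounds \cite{NN}.

\section{Approximate solutions of the generalized Riccati equation}
Consider the system $\dot x=Ax+Bu$, $y=Cx+Du$, with $x(t)\in\real^n$, $u(t)\in\real^m$ and running cost $\|y\|^2$. Its Popov triple is $\Sigma=(A,B,\Pi)$, where
\[
\Pi=\begin{bmatrix}Q&S\\ S^\top&R\end{bmatrix}=\begin{bmatrix}C&D\end{bmatrix}^\top\begin{bmatrix}C&D\end{bmatrix}\ge0 .
\]
We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_T$ for the norm of $L^2(0,T)$, and $\nu(X)$ for the number of negative eigenvalues of $X$. Following \cite{NF}, let $G\defi I-R^\dagger R$ and, for $X=X^\top$,
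\[
S_X\defi S+XB,\quad K_X\defi R^\dagger S_X^\top,\quad A_X\defi A-BK_X,\quad C_X\defi C-DK_X .
\]
The {\em residual} of $X$ is
\[
\res(X)\defi\max\{\|E_X\|,\|XBG\|\},\qquad E_X\defi XA+A^\top X-S_XR^\dagger S_X^\top+Q .
\]
The equation $E_X=0$ is called GCARE($\Sigma$). Together with the constraint $XBG=0$ it forms CGCARE($\Sigma$). Expanding the products and using $R^\dagger RR^\dagger=R^\dagger$ gives, for every symmetric $X$,
\begin{equation}\label{lyap}
A_X^\top X+XA_X+C_X^\top C_X=E_X .
\end{equation}

Since $DG=0$, the control $u=-K_Xx+Gv$ yields
\begin{equation}\label{cl}
\dot x=A_Xx+BGv,\qquad y=C_Xx .
\end{equation}
Let $\gR_{0,X}$ be the reachable subspace of (\ref{cl}). We define the {\em leakage} of $X$ on $[0,T]$ as
\[
\Lambda_T(X)\defi\sup\big\{\|y\|_T^2+\|Xx\|_T^2\;:\;x(0)=0,\ \|v\|_T\le1\big\}.
\]
It vanishes if and only if $\gR_{0,X}\subseteq\ker C_X\cap\ker X$. The result of \cite{NF} recalled above therefore reads
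\begin{equation}\label{exact}
\res(X)=0\quad\Longrightarrow\quad\Lambda_T(X)=0 .
\end{equation}

Both terms of the leakage have a direct meaning. By superposition, from any initial state the term $Gv$ changes the square root of the cost on $[0,T]$ by at most $\Lambda_T(X)^{1/2}\|v\|_T$. Moreover, $A_X=F-BR^\dagger B^\top X$ with $F\defi A-BR^\dagger S^\top$, so the trajectories of (\ref{cl}) depend on $X$ only through the signal $Xx$.

Fix $\omega>0$, $T>0$ and $M\ge1$. We call the pair $(\Sigma,X)$ {\em normalized} if
\begin{equation}\label{norm}
\|X\|\le1,\qquad\|BG\|\le1,\qquad\|e^{A_Xt}\|\le Me^{\omega t}\quad(t\ge0).
\end{equation}
The first two conditions can always be met by scaling the cost and the input. For an integer $\kappa\ge1$ we set
\[
N\defi\sqrt{2\kappa\omega T}.
\]
The letter $c$ denotes positive constants that depend only on $\omega$, $T$ and $M$.

The results are expressed through the function
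\begin{equation}\label{fdef}
f(\lambda)\defi\sup_{z>0}\Big(\frac{2\lambda}{\pi}\arctan z-\frac{2\pi z}{\lambda}\Big)=
\begin{cases}0,&0<\lambda\le\pi,\\[1mm]
\dfrac{2\lambda}{\pi}\arccos\dfrac{\pi}{\lambda}-2\sqrt{1-\dfrac{\pi^2}{\lambda^2}},&\lambda>\pi .\end{cases}
\end{equation}
For $\lambda>\pi$ the supremum is positive and is attained at $z_\lambda\defi\sqrt{\lambda^2/\pi^2-1}$. For fixed $d>0$, the function $r\mapsto rf(d/r)$ tends to $d$ as $r\downarrow0$. Its derivative is $-4\sqrt{1-\pi^2r^2/d^2}$ for $r<d/\pi$, and zero afterwards. Hence
\begin{equation}\label{flip}
r\mapsto rf(d/r)\ \text{is $4$-Lipschitz},\qquad f(\lambda)\ge\lambda-4,\qquad\lim_{\lambda\to\infty}\big(\lambda-f(\lambda)\big)=4 .
\end{equation}

\section{A bound on the leakage}
In this section we establish the following quantitative form of (\ref{exact}). No bound on $n$, $\|A\|$ or $\|\Pi\|$ is assumed.

\begin{theorem}\label{th:bound}
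Let $\kappa\ge1$ and $\lambda>0$. If $(\Sigma,X)$ is normalized, $\nu(X)\le\kappa$ and $\res(X)\le e^{-\lambda N}$, then
\begin{equation}\label{main}
\Lambda_T(X)\le c\,\kappa^{3/2}e^{-f(\lambda)N}.
\end{equation}
In particular, every normalized pair with $\nu(X)\le\kappa$ and $\res(X)<1$ satisfies
\begin{equation}\label{linear}
\Lambda_T(X)\le c\,\kappa^{3/2}e^{4N}\res(X).
\end{equation}
\end{theorem}

The proof requires two lemmas. By a {\em Blaschke product of degree $k$} we mean a function $\beta(s)=\prod_{j=1}^k(s-q_j)/(s+\bar q_j)$ with $\re q_j>0$. The first lemma shows that a small residual makes the transfer function small, up to a Blaschke product of degree at most $\nu(X)$.

\begin{lemma}\label{lem:bl}
Let $\hat A,\hat B,\hat C$ and $X=X^\top$ satisfy
\[
\hat A^\top X+X\hat A+\hat C^\top\hat C<\varepsilon I,\qquad\|X\hat B\|<\varepsilon ,
\]
and let $\Xi(s)\defi(sI-\hat A)^{-1}\hat B$. There is a Blaschke product $\beta$ of degree at most $\nu(X)$ such that
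\[
|\beta(s)|\,\|\hat C\,\Xi(s)\|\le\sqrt\varepsilon\,\big(1+\|\Xi(s)\|\big)
\]
whenever $\re s>0$ and $s$ is not an eigenvalue of $\hat A$.
\end{lemma}
\begin{pf}
Adding a small positive multiple of $I$ to $X$ preserves the hypotheses and does not increase $\nu(X)$. We may thus assume that $X$ is invertible. The matrix $A_1\defi\hat A-\varepsilon X^{-1}$ satisfies
\begin{equation}\label{strict}
A_1^\top X+XA_1+\hat C^\top\hat C<-\varepsilon I .
\end{equation}
By the inertia theorem \cite{OS}, the inequality $A_1^\top X+XA_1<0$ implies that $A_1$ has no imaginary eigenvalues and exactly $\nu(X)$ eigenvalues, counted with multiplicity, in the open right half-plane. Let $\beta$ have these as its zeros, and let $V(s)\defi\hat C(sI-A_1)^{-1}X^{-1}$.

For real $\theta$ and a complex vector $w$, put $\xi=(i\theta I-A_1)^{-1}X^{-1}w$. Then $\re\xi^*XA_1\xi=-\re\xi^*w$, and (\ref{strict}) gives
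\[
\|V(i\theta)w\|^2\le2\re\xi^*w-\varepsilon\|\xi\|^2\le\|w\|^2/\varepsilon .
\]
The function $\beta V$ has no poles in the closed right half-plane and vanishes at infinity. By the maximum principle, $\|\beta V\|\le\varepsilon^{-1/2}$ there. Finally, $(sI-A_1)\Xi(s)=X^{-1}(X\hat B+\varepsilon\Xi(s))$, so that
\[
\hat C\,\Xi(s)=V(s)\big(X\hat B+\varepsilon\Xi(s)\big).
\]
The claim follows on taking norms.
\end{pf}

The second lemma exploits the fact that a Blaschke product of low degree can be very small only on a short part of a vertical line.

\begin{lemma}\label{lem:po}
Let $\alpha,\gamma,\ell>0$, and let $\beta$ be a Blaschke product of degree at most $\kappa$. Let $H$ be a rational matrix such that $\|H\|\le\gamma$ for $\re s\ge\alpha$ and $\|\beta H\|\le\gamma e^{-\ell}$ for $\re s=\alpha$. Put $L=\pi\alpha\kappa/\ell$. Then, for every $z>0$,
\[
\|H(s)\|\le\gamma\exp\Big(-\frac{2\ell}{\pi}\arctan z\Big)\qquad\text{on the line }\re s=\alpha+Lz .
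\]
\end{lemma}
\begin{pf}
Let $U(\theta)\defi\min\{\ell,-\log|\beta(\alpha+i\theta)|\}$. Then $0\le U\le\ell$, and the hypotheses give
\[
\log\|H(\alpha+i\theta)\|\le\log\gamma-\ell+U(\theta).
\]
A zero of $\beta$ with real part $a$ contributes
\[
\frac12\int_\real\log\frac{\theta^2+(\alpha+a)^2}{\theta^2+(\alpha-a)^2}\,d\theta=2\pi\min\{\alpha,a\}
\]
to the integral of $-\log|\beta(\alpha+i\theta)|$. Therefore $\int U\le2\pi\alpha\kappa=2L\ell$.

The Poisson kernel of a point at distance $Lz$ from the line $\re s=\alpha$ is symmetric and decreasing about its centre. Under the constraints $0\le U\le\ell$ and $\int U\le2L\ell$, the Poisson integral of $U$ is thus largest when $U=\ell$ on the centred interval of length $2L$. Its value is then $\frac{2\ell}{\pi}\arctan(1/z)=\ell-\frac{2\ell}{\pi}\arctan z$. Since $\log\|H\|$ is subharmonic and bounded above, it is majorized by the Poisson integral of its boundary values, and the result follows.
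\end{pf}

\begin{pf}[Proof of Theorem \ref{th:bound}]
Let $\ell=\lambda N/2$ and $\varepsilon=e^{-2\ell}$. Since $f$ is continuous, we may assume $\res(X)<\varepsilon$. We first modify the system slightly so that $Xx$ becomes part of its output. Put
\[
\eta=\kappa^{-1/2},\qquad\hat A=A_X-\eta X,\qquad\hat B=BG,\qquad\hat C=\begin{bmatrix}C_X\\ \sqrt{2\eta}\,X\end{bmatrix}.
\]
By (\ref{lyap}), $\hat A^\top X+X\hat A+\hat C^\top\hat C=E_X$. By Gronwall's inequality, $\|e^{\hat At}\|\le Me^{(\omega+M\eta)t}$.

Let $\alpha=\omega+2M\eta$ and $H(s)=\hat C(sI-\hat A)^{-1}\hat B$. Take $\sigma=\re s\ge\alpha$, a unit vector $w$, and $\xi=(sI-\hat A)^{-1}\hat Bw$. Then $\|\xi\|\le M/(\sigma-\omega-M\eta)\le\sqrt\kappa$, and
\begin{align*}
\|H(s)w\|^2&=\xi^*E_X\xi-2\sigma\,\xi^*X\xi+2\re\xi^*X\hat Bw\\
&\le(1+2\sigma)\|\xi\|^2+2\|\xi\|\le(3+2\alpha)\kappa ,
\end{align*}
because $(1+2\sigma)/(\sigma-\omega-M\eta)^2$ decreases in $\sigma$. Lemma \ref{lem:bl} gives $\|\beta H\|\le2\sqrt\kappa\,e^{-\ell}$ on the line $\re s=\alpha$. Lemma \ref{lem:po} thus applies with $\gamma^2=(4+2\alpha)\kappa$.

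Let $\|v\|_T\le1$, extend $v$ by zero, and let $\hat x$ be the state of $(\hat A,\hat B)$ driven by $v$ from the origin. Plancherel's theorem on the line $\re s=\alpha+Lz$ yields
\[
\|\hat C\hat x\|_T^2\le\gamma^2e^{2\alpha T}\exp\Big(2LTz-\frac{4\ell}{\pi}\arctan z\Big).
\]
Put $N_1=\sqrt{2\kappa\alpha T}$, so that $2LT=\pi N_1^2/\ell$. By (\ref{fdef}), the infimum of the last exponent over $z>0$ is $-N_1f(2\ell/N_1)$. Moreover,
\[
0\le N_1-N\le\frac{N_1^2-N^2}{2N}=M\sqrt{2T/\omega}.
\]
From (\ref{flip}) and $\alpha\le\omega+2M$ we obtain
\begin{equation}\label{hat}
\|C_X\hat x\|_T^2+\|X\hat x\|_T^2\le\eta^{-1}\|\hat C\hat x\|_T^2\le c\,\kappa^{3/2}e^{-f(\lambda)N}.
\end{equation}

It remains to return to the state $x$ of (\ref{cl}). The difference $\tilde x=x-\hat x$ satisfies $\dot{\tilde x}=A_X\tilde x+\eta X\hat x$ and $\tilde x(0)=0$. Hence $\|\tilde x(t)\|\le c\|X\hat x\|_T$ on $[0,T]$. Integrating the derivative of $\tilde x^\top X\tilde x$ and using (\ref{lyap}), we get
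\[
\|C_X\tilde x\|_T^2=-\tilde x(T)^\top X\tilde x(T)+\int_0^T\big(\tilde x^\top E_X\tilde x+2\eta\,\tilde x^\top X^2\hat x\big)\,dt\le c\|X\hat x\|_T^2 .
\]
These two estimates and (\ref{hat}) prove (\ref{main}). For (\ref{linear}), choose $\lambda$ with $e^{-\lambda N}=\res(X)$ and use $f(\lambda)\ge\lambda-4$. If $\res(X)=0$, let $\lambda\to\infty$.
\end{pf}

\section{The extremal systems}
We now show that the exponent in Theorem \ref{th:bound} cannot be improved for any $\lambda$. This is so even if the state matrix is normal, the output matrix is bounded, and GCARE holds exactly, so that the only error is in the constraint $XBG=0$.

\begin{theorem}\label{th:ex}
Fix $\lambda>0$. For every sufficiently large $\kappa$ there exist a minimal single-input single-output system of order at most $\kappa+2$, with $A$ normal, $\|C\|\le1$ and $D=0$, and a symmetric solution $X$ of GCARE($\Sigma$), such that (\ref{norm}) holds with $M=1$ and
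\[
\nu(X)\le\kappa,\qquad\|XBG\|\le e^{-\lambda N}.
\]
Moreover, as $\kappa\to\infty$, the cost $J_\kappa=\|y\|_T^2$ of the input $v\equiv T^{-1/2}$ from $x(0)=0$ satisfies
\begin{enumerate}
\item $\liminf J_\kappa>0$, if $\lambda<\pi$;
\item $\liminf N^{-1}\log J_\kappa\ge-f(\lambda)$, if $\lambda\ge\pi$.
\end{enumerate}
\end{theorem}

The construction uses an unstable all-pass filter which, on a finite horizon, behaves like a strongly amplified delay. Given an integer $k\ge1$ and a real $\ell\ge1$, let $h=2\pi\omega/\ell$ and $\theta_j=(j-\frac12)h$, and define
\[
\Theta(s)\defi\prod_{j=1-k}^{k}\frac{s+\omega-i\theta_j}{s-\omega-i\theta_j},\qquad
g(s)\defi\frac1{(s+2\omega)(s+3\omega)} .
\]
The function $\Theta$ is real rational, and $\Theta(-s)\Theta(s)=1$. The product of the omitted factors is
\[
P(s)\defi\prod_{j>k}\frac{(s+\omega)^2+\theta_j^2}{(s-\omega)^2+\theta_j^2}=\prod_{j>k}\Big(1+\frac{4\omega s}{(s-\omega)^2+\theta_j^2}\Big),
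\]
and $|P(s)|\ge1$ for $\re s\ge0$. The expansion $\cosh(\pi s/h)=\prod_{j\ge1}(1+s^2/\theta_j^2)$ gives
\begin{equation}\label{cosh}
e^{-\ell}\,\Theta(s)P(s)=\frac{1+e^{-\ell(s+\omega)/\omega}}{1+e^{-\ell(s-\omega)/\omega}} .
\end{equation}

\begin{lemma}\label{lem:real}
There is $\rho>0$, depending only on $\omega$, with the following property. For all $k\ge1$ and $\ell\ge1$, the function $H=\rho e^{-\ell}g\,\Theta$ has a real minimal realization $(A,B,C)$ of order $2k+2$, with $A$ normal and $A+A^\top\le2\omega I$, and there is $X=X^\top$ such that
\[
A^\top X+XA+C^\top C=0,\qquad\|B\|,\|C\|,\|X\|\le1,\qquad\nu(X)\le2k,\qquad\|XB\|\le e^{-2\ell}.
\]
\end{lemma}
\begin{pf}
Write $H(s)=\sum_pr_p/(s-p)$. The poles are $\omega+i\theta_j$, for $1-k\le j\le k$, together with $-2\omega$ and $-3\omega$. No residue is zero.

At $\omega+i\theta_j$, the right-hand side of (\ref{cosh}) has residue $(1-e^{-2\ell})\omega/\ell\le h/(2\pi)$. Since $|P|\ge1$ there,
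\[
\sum_{\re p>0}|r_p|\le\frac{\rho}{\pi}\sum_{j\in\mathbb Z}\frac{h/2}{9\omega^2+\theta_j^2}\le\frac\rho\pi\int_\real\frac{d\theta}{9\omega^2+\theta^2}=\frac{\rho}{3\omega}.
\]
For $\mu\in\{2\omega,3\omega\}$ we have $\Theta(\mu)\ge1$ and
\begin{equation}\label{stableres}
|r_{-\mu}|=\frac{\rho e^{-\ell}}{\omega\,\Theta(\mu)}\le\frac\rho\omega .
\end{equation}

Index the coordinates by the poles. Let $A=\diag\{p\}$, let $B_p=|r_p|^{1/2}$ if $\re p>0$ and $B_p=\frac12$ otherwise, and set
\[
C_p=\frac{r_p}{B_p},\qquad X_{pq}=-\frac{\bar C_pC_q}{\bar p+q}.
\]
This is a minimal realization of $H$, and $X$ is the unique solution of $A^*X+XA+C^*C=0$. Since $|\bar p+q|\ge\omega$ for all poles $p$ and $q$,
\[
\|B\|^2\le\frac12+\frac\rho{3\omega},\qquad\|C\|^2\le\frac\rho{3\omega}+\frac{8\rho^2}{\omega^2},\qquad\|X\|\le\frac{\|C\|^2}{\omega},
\]
where the last bound uses the Frobenius norm. The $2\times2$ principal submatrix of $X$ associated with the stable poles is congruent to a positive definite Cauchy matrix. Hence $\nu(X)\le2k$.

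The key identity is
\[
(XB)_p=-\bar C_p\sum_q\frac{r_q}{\bar p+q}=\bar C_p\,H(-\bar p).
\]
If $\re p>0$, then $-\bar p$ is a zero of $\Theta$, and this entry vanishes. If $p=-\mu$, the factor $\Theta(\mu)$ in $H(\mu)$ cancels the one in (\ref{stableres}), and
\[
|(XB)_p|=\frac{2\rho^2g(\mu)}{\omega}\,e^{-2\ell}.
\]
All the required inequalities therefore hold for a small $\rho$ that depends only on $\omega$.

Finally, conjugate poles carry conjugate entries of $B$ and $C$. A unitary change of coordinates on each conjugate pair thus makes $A$, $B$ and $C$ real. By uniqueness it makes $X$ real as well.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:ex}]
Apply Lemma \ref{lem:real} with $k=\lfloor\kappa/2\rfloor$ and $\ell=\lambda N/2$, and take $D=0$. Then $R=0$, $S=0$, $G=1$ and $A_X=A$, so only the assertions on $J_\kappa$ remain to be proved. As $\kappa\to\infty$,
\[
h\to0,\qquad L\defi kh\sim\frac{\pi N}{\lambda T}\to\infty .
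\]
Let $y$ be the response to $v\equiv T^{-1/2}$ on $[0,\infty)$. Its Laplace transform is $\hat y(s)=H(s)/(\sqrt T s)$.

{\em The case $\lambda<\pi$.} We have
\[
4\omega\sum_{j>k}\theta_j^{-2}\sim\frac{4\omega}{hL}=\frac{2\ell}{\pi L}\to\tau\defi\frac{\lambda^2}{\pi^2}\,T .
\]
Since $\theta_{k+1}\to\infty$, it follows that $P(s)\to e^{\tau s}$ for each fixed $s$. On the line $\re s=2\omega$, identity (\ref{cosh}) shows that $e^{-\ell}\Theta(s)$ has modulus at most $2$ and tends to $e^{-\tau s}$. By dominated convergence and Plancherel's theorem, $y$ converges in $L^2(0,T)$ to $\rho T^{-1/2}$ times the step response of $g$, delayed by $\tau$. This limit is positive for $t>\tau$, and $\tau<T$. Hence $J_\kappa$ has a positive limit.

{\em The case $\lambda\ge\pi$.} Put $a=2\pi/(\lambda T)$ and, for $z>0$,
\[
\psi(z)=-\frac{2\lambda}{\pi}\arctan z,\qquad\mathcal I(z)=\int_0^\infty e^{-Nzat}\,y(t)^2\,dt .
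\]
We first show that, for each fixed $z>0$,
\begin{equation}\label{laplace}
N^{-1}\log\mathcal I(z)\to\psi(z).
\end{equation}
Let $\sigma=Nza/2$, so that $\sigma\to\infty$ and $\sigma/L\to z$. For $\sigma'\in\{\sigma,\sigma+1\}$, uniformly in $\theta\in\real$,
\begin{align*}
\log|\Theta(\sigma'+i\theta)|&=\frac12\sum_{j=1-k}^k\log\Big(1+\frac{4\omega\sigma'}{(\sigma'-\omega)^2+(\theta-\theta_j)^2}\Big)\\
&=(1+o(1))\,\frac\ell\pi\int_{-L}^L\frac{\sigma\,d\vartheta}{\sigma^2+(\theta-\vartheta)^2}.
\end{align*}
Indeed, each fraction in the sum is $O(1/\sigma)$, the integrand varies by a factor $1+O(h/\sigma)$ on the interval of length $h$ centred at $\theta_j$, and $2\omega/h=\ell/\pi$. The integral is largest at $\theta=0$, where it equals $2\arctan(L/\sigma)$. Consequently
\[
\log|e^{-\ell}\Theta(\sigma'+i\theta)|^2\le N\big(\psi(z)+o(1)\big)
\]
uniformly in $\theta$, with asymptotic equality at $\theta=0$. Plancherel's theorem on $\re s=\sigma$ gives the upper estimate in (\ref{laplace}). The lower estimate follows from the Cauchy--Schwarz inequality $|\hat y(\sigma+1)|^2\le\mathcal I(z)/2$, because $g(\sigma+1)/(\sigma+1)$ is of order $N^{-3}$.

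Now fix $z>z_\lambda$, where $z_\pi=0$. Then
\[
t_z\defi-\frac{\psi'(z)}{a}=\frac{\lambda^2T}{\pi^2(1+z^2)}<T .
\]
Take $0<\delta<\min\{t_z,T-t_z\}$, and consider the probability density $e^{-Nzat}y(t)^2/\mathcal I(z)$ on $[0,\infty)$. For $0<\zeta<z$, Markov's inequality and (\ref{laplace}) bound the probability of the event $\pm(t-t_z)>\delta$ by
\[
\exp\Big(N\big[\psi(z\mp\zeta)-\psi(z)\mp\zeta at_z-\zeta a\delta+o(1)\big]\Big).
\]
The first three terms in the bracket add up to $O(\zeta^2)$. Choosing $\zeta$ small, we see that both probabilities tend to zero. For large $\kappa$ we thus have
\[
J_\kappa\ge\int_{t_z-\delta}^{t_z+\delta}y(t)^2\,dt\ge\tfrac12\,e^{Nza(t_z-\delta)}\,\mathcal I(z).
\]
Letting $\kappa\to\infty$ and then $\delta\to0$ gives $\liminf N^{-1}\log J_\kappa\ge\psi(z)+zat_z$. As $z\downarrow z_\lambda$ we have $t_z\to T$, and the right-hand side tends to $\psi(z_\lambda)+2\pi z_\lambda/\lambda=-f(\lambda)$.
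\end{pf}

Theorems \ref{th:bound} and \ref{th:ex} together determine the worst case.

\begin{corollary}\label{cor}
Fix $\omega,T,\lambda>0$ and $M\ge1$. Let $\Lambda^\star_\kappa$ be the supremum of $\Lambda_T(X)$ over all normalized pairs, of any order, with $\nu(X)\le\kappa$ and $\res(X)\le\exp(-\lambda\sqrt{2\kappa\omega T})$. Then
\[
\lim_{\kappa\to\infty}\frac{\log\Lambda^\star_\kappa}{\sqrt{2\kappa\omega T}}=-f(\lambda).
\]
Moreover, $\Lambda^\star_\kappa\to0$ if $\lambda>\pi$, whereas $\liminf\Lambda^\star_\kappa>0$ if $\lambda<\pi$.
\end{corollary}

\begin{remark}
Since $\lambda-f(\lambda)\to4$, Theorem \ref{th:ex} also shows that the constant $4$ in (\ref{linear}) cannot be replaced by a smaller one.
\end{remark}

\begin{remark}
Corollary \ref{cor} remains true if the condition $\nu(X)\le\kappa$ is replaced by $n\le\kappa$. The upper estimate holds because $\nu(X)\le n$. For the lower estimate, use Theorem \ref{th:ex} with $\kappa-2$ and a slightly larger $\lambda$.
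\end{remark}

\section{Impulse-free optimal control}
By \cite[Theorem 1]{FN16}, the infinite-horizon LQ problem has an impulse-free optimal control for every initial state if and only if CGCARE has a positive semidefinite solution. For a stable plant, the same theorem shows that any symmetric solution is enough. The next result shows that this last implication has no approximate version that is uniform in the order and in the norm of the state matrix. It also shows that the phenomenon of Theorem \ref{th:ex} is not confined to unstable or weakly controllable plants, or to $R=0$.

\begin{theorem}\label{th:stable}
Fix $0<\lambda<\pi$. There are $\delta>0$ and, for all sufficiently large $\kappa$, Popov triples $\Sigma'=(A',B',\Pi')$ of order $n\le\kappa+2$ such that
\begin{itemize}
\item $A'+A'^\top\le-2\omega I$, $\;I\le B'B'^\top\le2I$, $\;0\le\Pi'\le cI$ and $R'=\diag\{I_n,0\}$;
\item some symmetric $X$ with $\|X\|\le1$ has $\res(X)\le e^{-\lambda N}$;
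\item every positive semidefinite $Y$ has $\res(Y)\ge\delta$.
\end{itemize}
In particular, some initial state of $\Sigma'$ has no impulse-free optimal control.
\end{theorem}
\begin{pf}
Take $(A,B,C)$ and $X$ from Theorem \ref{th:ex}. Let $A'=A-2\omega I$ and $B'=[\,I\;\;B\,]$, with input $(u_1,u_2)\in\real^n\times\real$ and running cost
\[
\|Cx\|^2+\|Xx\|^2+\|u_1-2\omega x\|^2 .
\]
The first assertion is clear. For $\Sigma'$, the residual of a symmetric $Y$ is $\max\{\|E'_Y\|,\|YB\|\}$, where
\[
E'_Y=A^\top Y+YA-Y^2+C^\top C+X^2 .
\]
Since $E'_X=0$, the second assertion follows.

Now let $Y\ge0$ and $v\equiv T^{-1/2}$, and let $\dot x=(A-Y)x+Bv$ with $x(0)=0$. The symmetric part of $A-Y$ is at most $\omega I$, so $\|x(t)\|\le c$ on $[0,T]$. Along this trajectory,
\[
\frac{d}{dt}\,x^\top Yx+\|Cx\|^2+\|Xx\|^2+\|Yx\|^2=x^\top E'_Yx+2x^\top YBv .
\]
Integrating and using $Y\ge0$ gives $\|Cx\|_T^2+\|Yx\|_T^2\le c\res(Y)$. The response of $(A,B)$ to $v$ is $x+\tilde x$, where $\dot{\tilde x}=A\tilde x+Yx$ and $\tilde x(0)=0$. Hence $\|\tilde x\|_T\le c\|Yx\|_T$, and $J_\kappa=\|C(x+\tilde x)\|_T^2\le c\res(Y)$. By Theorem \ref{th:ex}, $J_\kappa$ is bounded away from zero for large $\kappa$, which proves the third assertion.
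\end{pf}

\section{Infinite-dimensional systems}
Corollary \ref{cor} suggests that when $\kappa=\infty$ even a zero residual is not enough. We now confirm this, and show that an infinite-dimensional state space is not in itself an obstacle.

Let $A$ generate a strongly continuous semigroup on a real Hilbert space, let the input space be $\real^m$, and let $B$, $C$, $D$ be bounded. A solution of CGCARE is a bounded self-adjoint $X$ such that $XBG=0$ and $E_X=0$ as a form on the domain of $A$. The subspace $\gR_{0,X}$ is the closed span of the ranges of $e^{A_Xt}BG$, $t\ge0$. The next proof uses a dimension count familiar from Pontryagin spaces.

\begin{theorem}\label{th:hilbert}
Let $X$ be a solution of CGCARE whose negative spectral subspace $\mathcal N$ has finite dimension. Then $\gR_{0,X}\subseteq\ker X\subseteq\ker C_X$. Moreover, $\gR_{0,X}$ and the restriction of $e^{A_Xt}$ to it are the same for all such solutions.
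\end{theorem}
\begin{pf}
Define $\hat A$ and $\hat C$ as in the proof of Theorem \ref{th:bound}, with $\eta=1$. Fix $t>0$ and put $Z=e^{\hat At}$. Integration of the Lyapunov equation gives
\[
Z^*XZ=X-W,\qquad\text{where}\quad\langle W\xi,\xi\rangle=\int_0^t\|\hat Ce^{\hat Ar}\xi\|^2\,dr .
\]
Let $\xi\in\ker X$, and suppose that $\langle W\xi,\xi\rangle>0$. Then $X-W$ is negative definite on $\mathcal N\oplus\real\xi$. Hence $Z$ maps this space injectively onto a subspace of dimension $\dim\mathcal N+1$ on which $X$ is negative definite, which is impossible.

It follows that $e^{\hat Ar}\xi\in\ker X\cap\ker C_X$ for all $r\ge0$. The generators $\hat A$, $A_X$ and $F$ differ by bounded operators that vanish on $\ker X$. By variation of constants, their semigroups coincide on $\ker X$ and leave it invariant. Since $\ker X$ contains the range of $BG$, and $F$ does not depend on $X$, all the claims follow.
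\end{pf}

\begin{example}
The hypothesis on $\mathcal N$ cannot be dropped. On $L^2(\real)$ let $(e^{At}x)(r)=e^{\omega t}x(r-t)$. Let $B$ be the indicator function of $[0,1]$, let $Cx=\int_1^2x(r)\,dr$, and let $D=0$. The bounded operator
\[
X=-\int_0^\infty e^{-A^*t}C^*Ce^{-At}\,dt
\]
satisfies $A^*X+XA+C^*C=0$. For $t\ge0$ the function $e^{-At}B$ is supported in $(-\infty,1]$, so $XB=0$ and $X$ solves CGCARE exactly. Nevertheless, the state $\xi=e^{A}B\in\gR_{0,X}$ satisfies
\[
C\xi=e^{\omega}\ne0,\qquad\langle X\xi,\xi\rangle=-\int_0^1|Ce^{At}B|^2\,dt<0 .
\]
Thus $\gR_{0,X}$ lies neither in $\ker C_X$ nor in $\ker X$.
\end{example}

\section*{Concluding remarks and future directions}
The exact theory of \cite{NF} treats all symmetric solutions of CGCARE alike. Its approximate version depends strongly on their inertia. Under the normalization (\ref{norm}) and on a fixed horizon, the leakage of a positive semidefinite matrix is at most a constant times its residual. With $\kappa$ negative eigenvalues, the number of accurate digits needed to guarantee a small leakage grows like $\sqrt\kappa$, and Corollary \ref{cor} gives the sharp constant.

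We have determined the exponent of the worst case, but not its prefactor. In particular, we do not know whether $\Lambda^\star_\kappa$ tends to zero at the critical value $\lambda=\pi$. The extremal systems have $\|A\|$ of order $\sqrt\kappa$, and it would also be of interest to find the worst case when $\|A_X\|$ is required to grow more slowly.

\end{document}
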